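\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Identification in Staggered Difference-in-Differences\\ through a Single Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the identification theorem of Callaway and Sant'Anna for Difference-in-Differences (DiD) with (i) staggered adoption, (ii) limited anticipation, and (iii) parallel trends conditional on covariates. The theorem equates the group-time average treatment effect with an inverse probability weighting, an outcome regression, and a doubly robust estimand, for each of two comparison groups. We subtract the treatment effect from the observed change in outcomes. The errors of the three estimands then come from the three ways of writing one conditional covariance: center the first factor, the second, or both. The assumptions make this covariance zero, which gives all six equalities at once. The only tool used is the law of iterated expectations.
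\end{abstract}

\section{Introduction}

Difference-in-Differences (DiD) measures the effect of a policy by comparing how outcomes change for treated and untreated units. When units adopt the policy at different dates, much of current practice rests on Theorem 1 of \citet{CS}, henceforth CS. That theorem recovers $ATT(g,t)$, the average effect in period $t$ on the units first treated in period $g$, by inverse probability weighting (IPW), by outcome regression (OR), and by a doubly robust (DR) combination of the two. Either never-treated or not-yet-treated units may serve as the comparison group, and units may anticipate their treatment by a known number of periods.

The original proof has four stages. It (i) identifies the effect conditional on covariates, (ii) averages that effect to reach the OR estimand, (iii) converts OR into IPW by a reweighting identity, and (iv) shows that the term separating DR from IPW has mean zero. Each stage is carried out once for each comparison group.

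In this note, we replace this chain with one observation. Keep only group $g$ and its comparison group. Let $A$ indicate group $g$, let $X$ be the covariates, and let $U$ be the observed change in outcomes with the treatment effect of group $g$ taken out. The propensity score is $p=\E[A|X]$, and under the identifying assumptions the outcome regression is $m=\E[U|X]$. Hence
\begin{equation}\label{eq:idea}
\underbrace{\E[(A-p)\,U|X]}_{\text{IPW}}
=\underbrace{\E[A\,(U-m)|X]}_{\text{OR}}
=\underbrace{\E[(A-p)(U-m)|X]}_{\text{DR}}
=\Cov(A,U|X).
\end{equation}
Each estimand differs from $ATT(g,t)$ by a weighted expectation of the expression that bears its name, and the assumptions make the covariance zero. We never need the conditional treatment effect, and we never convert one estimand into another. The argument proves the whole of the identification theorem. The estimation and bootstrap results of CS are separate theorems, which we do not revisit.

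\bigskip
\textbf{Recent Related Literature: }With two periods, the OR, IPW and DR estimands are due to \citet{HIT}, \citet{Abadie} and \citet{SZ}, respectively. Writing the IPW weight as a multiple of $(A-p)/(1-p)$, as we do, is Abadie's device. Handling both comparison groups with one indicator is also standard; see \citet{Ma} and, for instrumented DiD, \citet{RP}. That convention halves the proof of CS and turns each comparison into a two-period problem. One must then either quote the two-period theorems or go through the four stages above. \citet{DK} and \citet{WER} extend the OR formula to time-varying covariates and to censored data.

The three estimands can also be treated together through the mixed bias property; see \citet{RSR21,RSR25}. This shows that they agree with each other, once the weight has been checked to represent the regression functional. That check is the reweighting identity of stage (iii), and stages (i) and (ii) are still needed to give the common value a causal meaning. In \eqref{eq:idea}, agreement and causal meaning come from the same step.

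The argument closest to ours is that of \citet{Shahn}, who bring the g-estimation method of \citet{Robins} to DiD. They subtract conditional mean effects from the outcomes, show that the remaining trend is mean independent of treatment, and obtain estimating equations with one or both factors centered. The idea of removing the effect and exploiting mean independence belongs to that literature, and centering one or both factors of a conditional covariance is familiar from \citet{Robinson} and \citet{RMN}. There are two differences. First, the identification theorem of \citet{Shahn} concerns conditional effect functions, under a different parallel trends assumption and without anticipation. Second, since we do not need $U$ to be observable, we subtract each unit's own effect, so that the decomposition of $U$ is plain algebra. Our contribution is to notice that, after this subtraction, the errors of all the CS estimands reduce to \eqref{eq:idea}. We know of no shorter self-contained proof of their theorem.

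\bigskip
\textbf{Organization of the paper: }Section 2 sets out the model and states the theorem, and Section 3 offers a closing comment. The complete proof is in Appendix A.

\section{Identification}

\subsection{Setup}

We work in the model of CS and number the assumptions as they do. In each period $t=1,\dots,\T$, a unit has an outcome $Y_t$ and a binary treatment status $D_t$. It also has a vector $X$ of pre-treatment covariates.

\begin{assumption}[Irreversibility]\label{a:irrev}
Almost surely (a.s.), $0=D_1\le D_2\le\dots\le D_\T$.
\end{assumption}

Let $G=\min\{t:D_t=1\}$, with $G=\infty$ for units that are never treated, and let $G_g=\mathbf 1\{G=g\}$. The units not yet treated in period $s$ form the event $\{G>s\}$. In particular, $\{G>\T\}$ is the never-treated group. Put\footnote{CS write $\bar g$ as the largest $G$ in the sample. The theorem is about the population, so we use the population maximum, as do \citet{WER}. The two agree a.s.\ for all large $n$.}
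\[
\bar g=\max\supp(G),\qquad \cG=\supp(G)\setminus\{\bar g\},\qquad \cG_\delta=\{g\in\cG:g\ge 2+\delta\}.
\]
The generalized propensity score is
\[
p_{g,s}(X)=P(G=g\mid X,\ G=g\text{ or }G>s).
\]

The potential outcome in period $t$ is $Y_t(g)$ if treatment starts in period $g$, and $Y_t(0)$ if it never starts. As in CS, these variables are integrable, and
\begin{equation}\label{eq:obs}
Y_t=Y_t(g)\ \text{ on }\{G=g\},\ g=2,\dots,\T,\qquad Y_t=Y_t(0)\ \text{ on }\{G=\infty\}.
\end{equation}

\begin{assumption}[Sampling]\label{a:iid}
The data are $n$ independent copies of $(Y_1,\dots,Y_\T,X,D_1,\dots,D_\T)$.
\end{assumption}

Assumption \ref{a:iid} only says which distribution the researcher can learn. It does not enter the proof.

\subsection{The Target Parameter}

The group-time average treatment effect is
\[
ATT(g,t)=\E[Y_t(g)-Y_t(0)\mid G=g].
\]
Effects may vary freely across units, groups and periods.

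\subsection{Identifying Assumptions}

\begin{assumption}[Limited Anticipation]\label{a:ant}
For a known integer $\delta\ge0$, every finite $g\in\supp(G)$, and every period $t<g-\delta$,
\[
\E[Y_t(g)-Y_t(0)\mid X,G=g]=0\quad a.s.
\]
\end{assumption}

\begin{assumption}[Parallel Trends with Never-Treated Units]\label{a:nev}
A never-treated group exists and, whenever $g\in\cG$, $2\le t\le\T$ and $t\ge g-\delta$,
\[
\E[Y_t(0)-Y_{t-1}(0)\mid X,G=g]=\E[Y_t(0)-Y_{t-1}(0)\mid X,G>\T]\quad a.s.
\]
\end{assumption}

\begin{assumption}[Parallel Trends with Not-Yet-Treated Units]\label{a:ny}
Whenever $g\in\cG$, $s,t\in\{2,\dots,\T\}$ and $g\le t+\delta\le s<\bar g$,
\[
\E[Y_t(0)-Y_{t-1}(0)\mid X,G=g]=\E[Y_t(0)-Y_{t-1}(0)\mid X,G>s]\quad a.s.
\]
\end{assumption}

CS write the last conditioning event as $\{D_s=0,G_g=0\}$. This is $\{G>s\}$ because $s\ge g$.

\begin{assumption}[Overlap]\label{a:over}
For some $\varepsilon>0$, we have $p_{g,s}(X)<1-\varepsilon$ a.s.\ whenever $g\in\cG$, $2\le s\le\T$ and $s<\bar g$.
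\end{assumption}

\begin{remark}\label{r:printed}
The hypotheses printed in CS imply those above. If $\bar g=\infty$, the two lists coincide. Now CS require overlap for every $s\le\T$, and overlap at $s=\T$ forces $\bar g=\infty$, since otherwise $p_{g,\T}(X)=1$. (If $\cG$ is empty, there is nothing to prove.) Our wording also covers the designs with $\bar g<\infty$ that CS discuss after their theorem. For these we ask for overlap only while a comparison group exists, and we let Assumption \ref{a:ant} apply to every eventually treated group, as their text describes it.
\end{remark}

\subsection{Nonparametric Identification}

Fix $g$ and $t$, and let $\Delta=Y_t-Y_{g-\delta-1}$. For the comparison group $\{G>s\}$, define the outcome regression $m_s(X)=\E[\Delta\mid X,G>s]$ and the weights
\[
w^{treat}=\frac{G_g}{\E[G_g]},\qquad
w^{comp}_s=\frac{p_{g,s}(X)\,\mathbf 1\{G>s\}}{1-p_{g,s}(X)}\bigg/\E\left[\frac{p_{g,s}(X)\,\mathbf 1\{G>s\}}{1-p_{g,s}(X)}\right].
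\]
The three estimands are
\begin{align}
ATT^{s}_{ipw}(g,t;\delta)&=\E\big[(w^{treat}-w^{comp}_s)\,\Delta\big],\label{eq:ipw}\\
ATT^{s}_{or}(g,t;\delta)&=\E\big[w^{treat}\,(\Delta-m_s(X))\big],\label{eq:or}\\
ATT^{s}_{dr}(g,t;\delta)&=\E\big[(w^{treat}-w^{comp}_s)(\Delta-m_s(X))\big].\label{eq:dr}
\end{align}
The choice $s=\T$ gives the never-treated estimands of CS, marked $nev$. The choice $s=t+\delta$ gives their not-yet-treated estimands, marked $ny$.

\begin{theorem}[Callaway and Sant'Anna]\label{thm}
Suppose Assumptions \ref{a:irrev}, \ref{a:iid}, \ref{a:ant} and \ref{a:over} are satisfied. Take $g\in\cG_\delta$ and $g-\delta\le t\le\T-\delta$.

(i) Under Assumption \ref{a:nev},
\[
ATT(g,t)=ATT^{nev}_{ipw}(g,t;\delta)=ATT^{nev}_{or}(g,t;\delta)=ATT^{nev}_{dr}(g,t;\delta).
\]

(ii) Under Assumption \ref{a:ny}, provided that $t+\delta<\bar g$,
\[
ATT(g,t)=ATT^{ny}_{ipw}(g,t;\delta)=ATT^{ny}_{or}(g,t;\delta)=ATT^{ny}_{dr}(g,t;\delta).
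\]
\end{theorem}

The proof shows what each identifying assumption is for. Limited anticipation lets $U=\Delta-G_g(Y_t(g)-Y_t(0))$ stand in for the untreated change in outcomes, on average, in both groups. Parallel trends makes its conditional mean the same in the two groups. Overlap ensures that the comparison group reveals this mean at every relevant value of $X$, and it keeps the weights bounded.

\begin{remark}
When $\bar g<\infty$, the last group cannot be left out of Assumption \ref{a:ant}, although the formula displayed in CS ranges only over $\cG$. Take $\T=3$, $\delta=0$, no covariates, and $G$ uniform on $\{2,3\}$. Let all potential outcomes be zero except $Y_2(3)=1$. Every hypothesis of part (ii) holds apart from Assumption \ref{a:ant} for group $3$. Yet $ATT(2,2)=0$, while the three estimands equal $-1$. By Remark \ref{r:printed}, this example lies outside the printed hypotheses of CS.
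\end{remark}

\section{Conclusion}

This note has derived the six identification formulas of CS from one fact: once the treatment effect is removed, the change in outcomes is uncorrelated with group membership given the covariates. The choice of comparison group fixes the subpopulation in which this covariance is taken. The choice among IPW, OR and DR fixes which of its factors are centered.

\section*{Appendix A: Proof of the Main Result}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent\textbf{Proof of Theorem \ref{thm}:} Let $s=\T$ in part (i) and $s=t+\delta$ in part (ii), and put $b=g-\delta-1\ge1$. In both parts $g\le t+\delta\le s<\bar g$, and trends are parallel between $\{G=g\}$ and $\{G>s\}$ in periods $b+1,\dots,t$.

Condition throughout on $\{G=g\text{ or }G>s\}$, keeping the symbol $\E$. This does not change $ATT(g,t)$, $p=p_{g,s}(X)$ or $m=m_s(X)$. Nor does it change the estimands, since both weights vanish off this event and are normalized by their means. With $A=G_g$, the comparison group is now $\{A=0\}$, and $p=\E[A|X]<1-\varepsilon$.

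\medskip
\textbf{Step 1: The covariance is zero.} Write
\[
U=\Delta-A\,[Y_t-Y_t(0)]=[Y_t(0)-Y_b(0)]+(1-A)[Y_t-Y_t(0)]-[Y_b-Y_b(0)].
\]
We have $G>t+\delta$ when $A=0$, and $G>b+\delta$ always. So, by \eqref{eq:obs} and Assumption \ref{a:ant}, the last two terms have mean zero given $(X,G)$, and hence given $(X,A)$. The first term is the sum of the untreated increments in periods $b+1,\dots,t$. By parallel trends, $\E[U|X,A]$ is therefore a function of $X$ alone. This function equals $m$ a.s.\ on $\{A=0\}$, where $U=\Delta$. Since $P(A=0|X)>0$, it equals $m$ a.s. In particular,
\begin{equation}\label{eq:cov}
\E[U|X]=m\qquad\text{and}\qquad\Cov(A,U|X)=0.
\end{equation}

\medskip
\textbf{Step 2: Each error is a weighted expectation of that covariance.} Let $\pi=\E[A]>0$. The normalizing constant of $w^{comp}_s$ is $\E[p(1-A)/(1-p)]=\E[p]=\pi$, so
\begin{equation}\label{eq:w}
w^{treat}-w^{comp}_s=\frac1\pi\left(A-\frac{p(1-A)}{1-p}\right)=\frac{A-p}{\pi(1-p)}.
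\end{equation}
Substitute $\Delta=A[Y_t(g)-Y_t(0)]+U$ in \eqref{eq:ipw}--\eqref{eq:dr}. Because $A\,w^{comp}_s=0$, the first summand contributes exactly $ATT(g,t)$ to each estimand. What remains of the IPW, OR and DR estimands is, respectively,
\[
\E\left[\frac{(A-p)\,U}{\pi(1-p)}\right],\qquad
\E\left[\frac{A\,(U-m)}{\pi}\right],\qquad
\E\left[\frac{(A-p)(U-m)}{\pi(1-p)}\right].
\]
The denominators are functions of $X$ bounded away from zero. By \eqref{eq:cov}, each numerator is integrable and has conditional mean $\Cov(A,U|X)=0$ given $X$. All three remainders vanish. \hfill$\square$

\begin{remark}
Step 1 also yields the double robustness property of \citet{SZ} for panel data. In \eqref{eq:dr}, replace $m$ by an integrable function $\tilde m$ of $X$. Replace $w^{comp}_s$ by the weight $\tilde w$ built from a working score $0\le\tilde p(X)\le1-\varepsilon$ with a positive normalizing constant. Since $\E[U|X,A]=m$, the remainder becomes $\E[(w^{treat}-\tilde w)(m-\tilde m)]$. This is zero if $\tilde m=m$ and, by \eqref{eq:w}, if $\tilde p=p$.
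\end{remark}

\end{document}
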